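# The Role of Rank in Approximation to Smooth Functions by Swish Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression makes a neural network cheaper by placing a narrow linear layer between consecutive nonlinear layers. Li et al. (2025) showed that such Swish networks approximate the Hölder ball $\mathcal C^{\beta,R}([0,1]^d)$ with error $O(N^{-\beta/d})$ when the nonlinear layers have width $N$ and the linear layers have width, or rank, about $N/3$. We study all ranks $r$ and depths $L$. First, rank one and a single nonlinear layer already give error $O(N^{-\beta/d})$, with parameters of size only $O(N^{1/d})$. Second, when $r<d$, depth can improve this rate by at most a logarithmic factor. Third, when $r>d\ge2$ and the parameters lie in $[-1,1]$, the error has the exact order $(NrL^2\log N)^{-\beta/d}$. The input dimension is therefore the critical rank for the usefulness of depth. The case $r=d$ remains open.

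## 1. Introduction

Approximation theory for neural networks asks how large a network must be to reproduce every function of a given class to a given accuracy. For fully connected networks and smooth targets, the roles of width and depth are now well understood. Much less is known when the weight matrices are constrained, as they are after compression.

Low-rank compression writes an $N\times N$ weight matrix as a product of an $N\times r$ and an $r\times N$ matrix. Li et al. (2025) gave it an approximation-theoretic basis for the Swish activation. To reach accuracy $\varepsilon$ on a Hölder ball, they use constant depth, width $O(\varepsilon^{-d/\beta})$ and parameters of size $O(\varepsilon^{-(\beta+d)/\beta})$. For $\beta>2$ their rank is at most a third of the width. This rank still grows like $\varepsilon^{-d/\beta}$, so the guaranteed saving is a constant factor.

In this paper we ask how small the rank can be and what is lost by lowering it. The contributions are the following.

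- **Rank one suffices.** We obtain the rate of Li et al. with one nonlinear layer and parameters of size $O(\varepsilon^{-1/\beta})$, for every $\beta>0$.
- **Below rank $d$, depth is almost useless.** With parameters bounded by $B$, the error is at least of order $(N\log(NL\log(eB)))^{-\beta/d}$.
- **Above rank $d$, depth is fully effective.** From rank $d+1$ up to rank proportional to $N$, the error has the exact order $(NrL^2\log N)^{-\beta/d}$, attained with parameters in $[-1,1]$.

## 2. Related Works

### 2.1. Universal Approximation

Mhaskar (1996) obtained the rate $N^{-\beta/d}$ for shallow networks with smooth activations, without a polynomial bound on the parameters. Petrushev (1998) treated the $L^2$ norm. Maiorov & Meir (2000) gave upper and lower bounds for shallow networks that agree up to logarithms. Shallow ReLU networks attain the rate uniformly for $\beta<(d+3)/2$ (Yang & Zhou, 2025; Siegel, 2025). We use the case $\beta=1$ of that result.

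For deep dense networks, Yarotsky (2018) discovered the quadratic benefit of depth. The best result we know is that of Nagler (2026): ReLU networks with bounded parameters have error of exact order $(N^2L^2\log N)^{-\beta/d}$. Zhang et al. (2024) and Yang & He (2025) carry ReLU rates over to Swish without controlling the parameters. Liu et al. (2026) reach $N^{-2\beta/d}$ with smooth activations, constant depth and polynomially bounded parameters. None of these results restricts the rank.

### 2.2. Narrow and Low-Rank Networks

Networks whose *nonlinear* layers have width at most $d$ are not universal for common monotone activations (Hanin & Sellke, 2017; Johnson, 2019). Rates at small width appear in Siegel (2023), Liu & Chen (2024) and Hernandez & Zuazua (2026). Chen et al. (2026) give an error floor for low-rank networks with vector-valued targets. For scalar targets, wide networks of every rank are universal, so any obstruction must be quantitative.

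Our deep construction borrows several ideas: bit extraction (Bartlett et al., 1998), a dictionary of local patterns (Yarotsky, 2017), stacks encoded in Cantor sets (Siegelmann & Sontag, 1995), uncomputation (Bennett, 1973), and computation in memory that is already occupied (Buhrman et al., 2014).

## 3. Preliminaries

### 3.1. Notations

The constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d,\beta,R$ and on exponents declared fixed. We write $\sigma(t)=\max\{t,0\}$ and $Q=[-\frac14,\frac14]^d$. The norm $|\cdot|$ is the maximum norm, except in Appendix A.1, where it is Euclidean.

### 3.2. Low-Rank Swish Network

The Swish function is $\rho(t)=t/(1+e^{-t})$. It satisfies
$$\rho(t)-\rho(-t)=t,\qquad |\rho(t)-\sigma(t)|\le1,\qquad|\rho'(t)|\le2. \tag{1}$$

**Definition 3.1** (Li et al., 2025). Let $2r<N$ and $B\ge1$. The class $\mathcal N(N,r,L,B)$ consists of the functions
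$$l_L\circ\cdots\circ l_1+b_{L+1}:\mathbb R^d\to\mathbb R,\qquad l_i(z)=V_i\,\rho(W_iz+b_i).$$
Each $l_i$ has $N$ neurons, $l_1,\dots,l_{L-1}$ take values in $\mathbb R^r$, and all parameters lie in $[-B,B]$.

By zero padding and (1), the class grows with each of its four arguments.

### 3.3. Hölder Function

**Definition 3.2.** Write $\beta=\kappa+\gamma$ with an integer $\kappa\ge0$ and $0<\gamma\le1$. The ball $\mathcal C^{\beta,R}([0,1]^d)$ contains the functions whose derivatives of order at most $\kappa$ are bounded by $R$, and whose derivatives of order $\kappa$ are $\gamma$-Hölder with constant $R$. We set
$$\mathcal E(N,r,L,B)=\sup_{f\in\mathcal C^{\beta,R}}\ \inf_{g\in\mathcal N(N,r,L,B)}\ \sup_{[0,1]^d}|f-g|.$$

Each such $f$ extends to $\mathbb R^d$ with Hölder norm $O(1)$ (Stein, 1970, Chapter VI). We use this extension throughout.

## 4. Approximation Theorems for Low-Rank Swish Networks

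**Theorem 4.1** (Rank one). *For all $d\ge1$ and $\beta,R>0$,*
$$\mathcal E(N,1,1,CN^{1/d})\le CN^{-\beta/d}.$$

**Theorem 4.2** (Rank below $d$). *Let $1\le r<d$. For all $N,L,B$,*
$$\mathcal E(N,r,L,B)\ge c\,\big(N\log(NL\log(eB))\big)^{-\beta/d}.$$
*Moreover, $\inf_{L,B}\mathcal E(N,r,L,B)>0$ for every $N$. If $r=1$, this infimum is at least $c(N\log N)^{-\beta/d}$.*

**Theorem 4.3** (Rank above $d$). *Let $d\ge2$. There is $L_0=L_0(d,\beta,R)$ such that, for all $L\ge L_0$, $N\ge4(d+1)$, $d+1\le r<N/2$ and $B\ge1$,*
$$c\,\big(NrL^2\log(NB)\big)^{-\beta/d}\le\mathcal E(N,r,L,B)\le C\,\big(NrL^2\log N\big)^{-\beta/d}.$$

**Corollary 4.4.** *For small $\varepsilon$, each of the last three rows below achieves error $\varepsilon$ on the Hölder ball. The last two require $d\ge2$. Entries involving $\varepsilon$ are up to constant factors.*

| | Depth | Width | Rank | Parameter size |
|---|---|---|---|---|
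| Li et al. (2025) | $O(1)$ | $\varepsilon^{-d/\beta}$ | $\varepsilon^{-d/\beta}$ | $\varepsilon^{-(\beta+d)/\beta}$ |
| Theorem 4.1 | $1$ | $\varepsilon^{-d/\beta}$ | $1$ | $\varepsilon^{-1/\beta}$ |
| Theorem 4.3 | $L_0$ | $\varepsilon^{-d/\beta}/\log\frac1\varepsilon$ | $d+1$ | $1$ |
| Theorem 4.3 | $\varepsilon^{-d/(2\beta)}$ | $4d+4$ | $d+1$ | $1$ |

*In contrast, if $r<d$ and $\log B\le\varepsilon^{-a}$ for a fixed $a>0$, then error $\varepsilon$ requires $NL\gtrsim\varepsilon^{-d/\beta}/\log\frac1\varepsilon$.*

*Remark 4.5* (Comparison with earlier rates). Theorem 4.1 gives Mhaskar's uniform rate with polynomially bounded parameters and no logarithmic loss. At $r\asymp N$, Theorem 4.3 gives Nagler's rate for Swish. Fitting a dense network inside the bottleneck would give only $(r^2L^2\log r)^{-\beta/d}$, and only for large enough $r$. Theorem 4.3 uses the whole width already at rank $d+1$.

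*Remark 4.6* (Low-rank compression). One evaluation takes $O(NrL)$ multiplications. In the range of Theorem 4.3 with $B=1$, dividing the rank by $t$ multiplies the error by a factor of order $t^{\beta/d}$. Multiplying the depth by $C\sqrt t$ repairs this and leaves a saving of order $\sqrt t$. This trade works down to rank $d+1$ and fails at rank $d-1$.

*Remark 4.7* (What is not settled). For $r=d$ we have only the upper bound of Theorem 4.1 and the lower bound of Theorem 4.3, which holds at every rank. For $r<d$ a logarithmic gap remains. The constants, including $L_0$, are large and have not been optimized.

## 5. Proof Ideas

Step 1 gives Theorem 4.1, Step 2 gives Theorem 4.2, and Steps 3 and 4 give the upper bound in Theorem 4.3. Complete proofs are in Appendix A.

**Step 1: turning ReLU neurons into Swish neurons by convolution**

A radial convolution preserves ridge functions, a fact familiar from tomography. We choose the kernel so that it sends $\sigma$ to $\rho$. Fix an integer $k>\beta$.

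**Lemma 5.1.** *There are a Schwartz function $\mathcal K$ on $\mathbb R^d$ and reals $c_1,\dots,c_k$ with the following properties. Convolution with $\mathcal K_\mu=\mu^d\mathcal K(\mu\,\cdot)$ fixes all polynomials of degree below $k$. For every Euclidean unit vector $\theta$,*
$$\mathcal K_\mu*\sigma(\theta\cdot x+b)=\sum_{i=1}^k\frac{c_i}{i\mu}\,\rho\big(i\mu(\theta\cdot x+b)\big).$$

Convolution also smooths the error of a ReLU approximant, so that error can be corrected at the next scale. For an integer $A\ge4$, put $\lambda_j=A^j$. Let $\Omega_j$ be the Euclidean ball about $0$ of radius $(1+\lambda_j^{-1/2})/2$. Let $\|g\|_j$ be the maximum of $\lambda_j^{-i}\sup_{\Omega_j}|\partial^\alpha g|$ over all derivatives $\partial^\alpha$ of order $i\le k$.

**Lemma 5.2.** *If $\|g\|_j\le1$, there is a sum $u$ of $O(A^{kd}\lambda_j^d)$ Swish neurons, with parameters $O(\lambda_{j+1})$, such that $\|g-u\|_{j+1}\lesssim A^{-k}$. The constants do not depend on $A$ or $j$.*

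**Step 2: counting the collisions of the first layer**

If $r<d$, the Borsuk–Ulam theorem forces $l_1$ to identify two opposite points in every small cube. No later layer can separate them. In each of $M^d$ cubes we let the target vary along one of $d$ directions, and each collision rules out a direction. At least $(d/(d-1))^{M^d}$ different collision patterns are therefore needed. But the first layer has only $O(N)$ parameters.

**Step 3: approximating a Hölder function by dictionary sums**

In Steps 3 and 4 we assume that $d\ge2$, that $d+1\le r\le N/4$ and that $L$ exceeds a large constant. Put
$$T=NL,\quad \ell=\log_NT,\quad K=\frac{NrL^2}{\ell},\quad q=\big\lfloor T^{1/(24d+24)}\big\rfloor,\quad M=\lceil K^{1/d}\rceil,\quad S=4M.$$
Then $1\le\ell\le L$, $T\le K\le T^2$, $2\le q\le M$ and $M^d\log q\asymp NrL^2\log N$.

A *dictionary sum* is a function
$$F(x)=\sum_{p\in\mathbb Z^d}\psi_{\tau(p)}(Mx-s-p).$$
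Here $s\in[0,1)^d$ and $\tau:\mathbb Z^d\to\{0,\dots,q-1\}$. The $\psi_c$ are smooth and supported in $Q$, with derivatives of each fixed order $i$ of size $O(q^i)$.

**Lemma 5.3.** *Every $f\in\mathcal C^{\beta,R}$ is within $O((M^d\log q)^{-\beta/d})$ of a sum of $O(1)$ dictionary sums.*

**Step 4: evaluating a dictionary sum without free memory**

A *program* acts on registers $z\in\mathbb R^{r-1}$ and an accumulator $y\in\mathbb R$. It starts from $z=(x,0)$, $y=0$, and outputs $y$. The first $d$ registers are *working* registers. The others, if any, are *spare*. There are three kinds of instruction, each with some number $n$ of neurons:

- a *gate* $z\leftarrow Az+c+V\sigma(Wz+b)$, with $n\le N/2$;
- a *shear* $z_J\leftarrow z_J+V\sigma(Wz_{J^c}+b)$, for a set $J$ of registers;
- a *read-out* $y\leftarrow y+v\cdot\rho(Wz+b)$.

An instruction with coefficients bounded by $\Gamma\ge1$ has *cost* $1+n/N+\log_N\Gamma$. Costs add.

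**Lemma 5.4.** *The output of a program of cost at most $\mathsf C$ is within $N^{-\mathsf C}$, on $[0,1]^d$, of a network in $\mathcal N(N,r,O(\mathsf C),1)$.*

At rank $d+1$ the input fills every register, so we compute by homeomorphisms and undo them afterwards. Call a homeomorphism $U$ of $\mathbb R^d$ *reversible at cost $\mathsf C$* if both $U$ and $U^{-1}$ are carried out on all of $\mathbb R^d$ by gates and shears of total cost at most $\mathsf C$. The spare registers must start and end at zero.

**Lemma 5.5** (Look-up). *Let $\tau$ map $O(K)$ consecutive integers of size $T^{O(1)}$ into $\{0,\dots,Y\}$, where $Y\lesssim T$. Let $0<\mu,Z\le T^{O(1)}$. There is a map of two working registers, reversible at cost $O(L)$, such that*
$$(a,b)\mapsto(a,\ b+\mu\tau(k))$$
*whenever $k$ is in the domain of $\tau$, $|a-k|\le\frac14$ and $|b|\le Z$.*

**Lemma 5.6** (Read-out). *Fix $a>0$. Let $H(z)=\sum_{j\le J}A_j\cos(w_j\cdot z+b_j)$, where $J\lesssim q^{4d}$, $|A_j|\lesssim q$, $|b_j|\le\pi$, $|w_j|\lesssim q^2$ and $w_j\in\frac{2\pi}{6qS}\mathbb Z^d$. There are instructions of total cost $O(L)$ which, for working registers $|z|\le3qS$ and zero spare registers, add $H(z)+O(T^{-a})$ to $y$ and restore all registers.*

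Look-ups move the box $p+Q$ to a height that encodes $\tau(p)$. A read-out then evaluates the dictionary entry belonging to that height. By injectivity, points between the boxes never enter the support of the function being read. Hence there is no exceptional set.

## 6. Conclusion

The rate of Li et al. (2025) needs only rank one. Ranks below $d$ improve on it by at most a logarithm. Every rank above $d$ gives the full quadratic benefit of depth, with an exact dependence on width and rank. It remains to decide on which side rank $d$ falls.

## A. Technical Proofs

### A.1. Approximating Hölder Functions at Rank One

We use the following result, which builds on Siegel (2025).

**Fact A.1** (Yang & Zhou, 2025). *Let $g$ be bounded by $1$ and $1$-Lipschitz on the unit ball, and let $n\ge1$. There is $\nu=\sum_{i\le n}a_i\sigma(w_i\cdot x+b_i)$, with $|(w_i,b_i)|=1$ and $\sum|a_i|\lesssim n^{(d+1)/(2d)}$, such that $|g-\nu|\lesssim n^{-1/d}$ on the ball.*

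With $O(n)$ neurons we may instead assume $|w_i|=1$, $|b_i|\le1$ and $|a_i|\lesssim1$. Indeed, the neurons with $|b_i|\ge|w_i|$ sum to an affine function on the ball, which four normalized neurons represent. The other neurons can be rescaled. Since $\sum|a_i|\lesssim n$, large coefficients can then be split among $O(n)$ copies.

*Proof of Lemma 5.1.* The function $\rho''$ is even and Schwartz, with integral $1$. Also $\sigma*\rho''=\rho$, since both sides have the same second derivative and vanish at $-\infty$.

Solve the Vandermonde system $\sum_ic_ii^{-j}=\delta_{j0}$ for $0\le j<k$, and put $\eta(t)=\sum_ic_i\,i\rho''(it)$. Then $\hat\eta$ is even and Schwartz, and $\hat\eta(\xi)=1+O(|\xi|^k)$.

Define $\hat{\mathcal K}(\xi)=\hat\eta(|\xi|)$, which is Schwartz because $\hat\eta$ is even. Then $\mathcal K$ has integral $1$ and vanishing moments of orders $1,\dots,k-1$, so it fixes the stated polynomials. Since $\hat{\mathcal K}(t\theta)=\hat\eta(t)$, the push-forward of $\mathcal K$ under $x\mapsto\theta\cdot x$ is $\eta$. This gives the formula. ∎

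*Proof of Lemma 5.2.* Write $\lambda=\lambda_j$ and $\mu=\lambda_{j+1}$. Extend $g$ by composing it with the projection onto $\Omega_j$. Apply Fact A.1 to $g/(C\lambda)$ with $n=(\lambda A^k)^d$. We obtain $\nu$ with $O(n)$ normalized neurons and outer coefficients $O(\lambda)$, such that $|g-\nu|\lesssim A^{-k}$ on $\Omega_j$. By Lemma 5.1, $u=\mathcal K_\mu*\nu$ is a Swish sum of the stated size.

Fix $x\in\Omega_{j+1}$, and let $P$ be the Taylor polynomial of $g$ at $x$ of degree $k-1$. If $|v|\le\mu^{-1/2}/2$, then $x-v\in\Omega_j$, so
$$|(\nu-P)(x-v)|\lesssim A^{-k}+(\lambda|v|)^k=A^{-k}\big(1+(\mu|v|)^k\big).$$
For all $v$, the left side is at most $\mu^{O(1)}(1+|v|)^k$, because $A\le\mu$. Hence, for a derivative of order $i\le k$,
$$\partial^\alpha(u-P)(x)=\int\partial^\alpha\mathcal K_\mu(v)\,(\nu-P)(x-v)\,dv=O(\mu^iA^{-k}).$$
Here the region $|v|>\mu^{-1/2}/2$ contributes $O(\mu^{-k})$, by the rapid decay of $\partial^\alpha\mathcal K$.

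If $i<k$, then $\partial^\alpha P(x)=\partial^\alpha g(x)$. If $i=k$, then $\partial^\alpha P=0$ and $|\partial^\alpha g(x)|\le\lambda^k=\mu^kA^{-k}$. ∎

*Proof of Theorem 4.1.* After a fixed dilation, it suffices to approximate $f$ on the ball of radius $\frac12$. Put $f_j=\mathcal K_{\lambda_j}*f$. Subtracting the Taylor polynomial of $f$ under the integral gives
$$\|f-f_j\|_\infty\lesssim\lambda_j^{-\beta},\qquad\|f_{j+1}-f_j\|_{j+1}\lesssim\lambda_j^{-\beta}.$$

Let $u_0=0$ and $e_j=\|f_j-u_j\|_j$, so that $e_0\lesssim1$. Apply Lemma 5.2 to $(f_j-u_j)/e_j$ and set $u_{j+1}=u_j+e_ju$; if $e_j=0$, set $u_{j+1}=u_j$. Then
$$e_{j+1}\le CA^{-k}e_j+C\lambda_j^{-\beta}.$$

Fix $A$ with $CA^{-k}\le A^{-\beta}/2$. Induction gives $e_j\lesssim\lambda_j^{-\beta}$. The sum $u_j$ has $O(\lambda_j^d)$ neurons and parameters $O(\lambda_j)$. Choose the largest $j$ for which this bound on the number of neurons is at most $N$, or $j=0$ if there is none. ∎

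### A.2. Lower Bounds

A *cell* of a finite family of real polynomials is a connected component of a set on which each of them has a prescribed sign.

**Fact A.2** (Basu et al., 2006, Chapter 7, and Algorithm 14.1 with its complexity analysis). *Let $D\ge2$.*

1. *A family of $s$ polynomials of degree at most $D$ in $p$ variables has at most $(CsD)^p$ cells.*
2. *Let $\Phi(\theta,u)$ be a Boolean combination of sign conditions on $s$ polynomials of degree at most $D$ in $(\theta,u)\in\mathbb R^p\times\mathbb R^d$. There are $s^{d+1}D^{O(d)}$ polynomials in $\theta$, of degree $D^{O(d)}$, on each of whose cells the truth of $\exists u\,\Phi(\theta,u)$ is constant. The exponents do not depend on $p$.*

Nguyen & Nguyen (2026) use the same tools to bound pseudo-dimensions.

**Lemma A.3.** *For $X\ge1$ and $0<\delta<\frac12$, there is a rational function $\tilde\rho$ of degree $O(\log^3(X/\delta))$ with $|\rho-\tilde\rho|\le\delta$ on $[-X,X]$.*

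*Proof.* With $s=t/2$ we have $\rho(t)=s+\sqrt{s^2(1-\cosh^{-2}s)}$. Let $C_n$ be the Taylor polynomial of $\cosh$ of degree $2n$, so that $1\le C_n\le\cosh$.

For $|s|\le n/2$, we have $\cosh s-C_n(s)\le\sum_{j>n}(e/4)^{2j}\le2^{-n}$. For $|s|\ge n/2$, both $1/C_n(s)$ and $1/\cosh s$ are at most $1/C_n(n/2)\lesssim e^{-n/2}$. So replacing $\cosh$ by $C_n$ changes the square root by $O(Xe^{-n/4})$, and its argument stays in $[0,X^2]$.

By Newman (1964), an even rational function of degree $O(m)$ approximates $|v|$ on $[-1,1]$ within $3e^{-\sqrt m}$. This approximates the square root on $[0,X^2]$ within $3Xe^{-\sqrt m}$. Take $n$ and $\sqrt m$ to be large multiples of $\log(X/\delta)$. ∎

In this subsection $M$ is any positive integer. Divide $[0,1]^d$ into $M^d$ cubes with centres $x_k$. Fix a smooth $\phi$, supported in $(-\frac12,\frac12)^d$, with $0\le\phi\le1$ and $\phi=1$ on $Q$. Put $\phi_i(u)=u_i\phi(u)$ and $a=c_0M^{-\beta}$. For small $c_0$, the Hölder ball contains all the functions
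$$f_\iota=a\sum_k\phi_{\iota_k}(M(x-x_k)),\quad \iota_k\in\{1,\dots,d\},\qquad\qquad g_\epsilon=a\sum_k\epsilon_k\,\phi(M(x-x_k)),\quad\epsilon_k=\pm1.$$
In each argument below we assume $\mathcal E<a/8$ and derive an upper bound on $M$. Taking $M$ just above that bound gives the lower bound on $\mathcal E$.

*Proof of Theorem 4.2.* **Collisions.** For a continuous $h:[0,1]^d\to\mathbb R^r$, let
$$A_k(h)=\{i:\ \exists u\in Q\text{ with }u_i=\tfrac14\text{ and }h(x_k+u/M)=h(x_k-u/M)\}.$$
Since $r\le d-1$, the Borsuk–Ulam theorem on $\partial Q$ shows that $A_k(h)\neq\emptyset$.

Suppose that $|G\circ h-f_\iota|<a/4$ for some function $G$. If $u\in Q$ and $u_{\iota_k}=\frac14$, the values of $f_\iota$ at $x_k\pm u/M$ differ by $a/2$. Hence $\iota_k\notin A_k(h)$ for all $k$. One pattern $(A_k(h))_k$ thus serves at most $(d-1)^{M^d}$ of the $d^{M^d}$ targets. Serving all of them requires
$$\#\{\text{patterns}\}\ge\big(d/(d-1)\big)^{M^d}.\tag{2}$$

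**Counting.** Write each network as $G\circ l_1$, where $G$ is $(NB)^{O(L)}$-Lipschitz. Apply Lemma A.3 with $X=(d+1)B$ and $\delta=a(NB)^{-CL}$, and let $\Delta$ be the degree of $\tilde\rho$. Replace $\rho$ by $\tilde\rho$ in $l_1$. This gives a map $h_\theta$ with parameter vector $\theta\in\mathbb R^{O(N)}$, and changes the output by at most $a/8$. So (2) holds for the maps $h_\theta$.

After clearing denominators, the condition $i\in A_k(h_\theta)$ is an existential formula in $u\in\mathbb R^d$, with $O(1)$ polynomials of degree $O(N\Delta)$. Apply Fact A.2(2) to each of these $dM^d$ formulas, and Fact A.2(1) to the union of the resulting families. There are at most $(MN\Delta)^{O(N)}$ patterns.

Since $\Delta\lesssim(L\log(NB)+\log M)^3$, inequality (2) gives $M^d\lesssim N\log(MNL\log(eB))$. Therefore $M^d\lesssim N\log(NL\log(eB))$.

**Unrestricted $L$ and $B$.** Now use $h=l_1$ itself. The condition $i\in A_k(h)$ is one formula in $\theta,x_k,1/M,i$ over the real exponential field, which is o-minimal (Wilkie, 1996). Definable families in o-minimal structures have finite VC dimension (Laskowski, 1992). By the Sauer–Shelah lemma, the number of patterns is polynomial in $M$ for fixed $N$. So (2) bounds $M$ in terms of $N$ alone.

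**Rank one.** Let $h=l_1$ be scalar and $|G\circ h-g_\epsilon|<a/2$. The boundaries of the cubes form a connected set, because $d\ge2$. Its image under $h$ is an interval $J$, on which $|G|<a/2$. Hence $h(x_k)\notin J$.

Suppose that $\max J<h(x_l)\le h(x_k)$. Then $h$ takes the value $h(x_l)$ in cube $k$, where $\epsilon_k\,G\circ h>-a/2$. Since $\epsilon_lG(h(x_l))>a/2$, we get $\epsilon_l=\epsilon_k$. The same holds below $J$. Thus $\epsilon_k=\operatorname{sign}(t_1h(x_k)+t_2)$ for some reals $t_1,t_2$.

Following Bartlett & Williamson (1996), treat the numbers $e^{-w_{ij}/(2M)}$ and $e^{-b_i}$ as additional variables. Each sign is then that of a polynomial of degree $O(NM)$ in $O(N)$ variables. Fact A.2(1) gives $2^{M^d}\le(NM)^{O(N)}$, so $M^d\lesssim N\log N$. ∎

*Proof of the lower bound in Theorem 4.3.* This is the usual entropy argument. There are $p\lesssim NrL$ parameters. By induction over the layers, the output is $(NB)^{O(L)}$-Lipschitz in them. The approximants of the $g_\epsilon$ are pairwise at least $a$ apart, so $2^{M^d}\le\big((NB)^{O(L)}/a\big)^p$. Hence $M^d\lesssim NrL^2\log(NB)$. ∎

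### A.3. Approximating Hölder Functions by Dictionary Sums

*Proof of Lemma 5.3.* Choose a smooth $\omega\ge0$, supported in $Q$, whose translates by $\frac14\mathbb Z^d$ sum to $1$. These translates form $4^d$ cosets $s+\mathbb Z^d$. It suffices to approximate, for each coset, the local pieces $\omega(u)f((p+s+u)/M)$. Taylor's formula gives
$$f\big((p+s+u)/M\big)=\sum_{\alpha}a_{p,\alpha}u^\alpha+M^{-\beta}g_p(u).$$
The monomials have degree at most $\kappa$, $|a_{p,\alpha}|\le C$, and $g_p$ lies in a fixed Hölder ball on $[-1,1]^d$.

That ball has a net of $q$ elements and radius $O((\log q)^{-\beta/d})$ (Kolmogorov & Tikhomirov, 1959). Mollify the net at scale $1/q$, which moves each element by $O(q^{-\min\{\beta,1\}})$ on $Q$. Multiplying by $M^{-\beta}\omega$ gives a dictionary for the remainders, with the required error.

Next write $a_{p,\alpha}=-C+2C\sum_{j\le j_0}c_{p,\alpha,j}\,q^{-j}+O(q^{-j_0})$, with digits $c_{p,\alpha,j}\in\{0,\dots,q-1\}$. Since $M\le q^{O(1)}$, some $j_0=O(1)$ makes the last term negligible. Each pair $(\alpha,j)$ gives a dictionary $\psi_c=2Cc\,q^{-j}u^\alpha\omega$. Each term $-Cu^\alpha\omega$ gives a dictionary with equal entries. ∎

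### A.4. Approximating Programs by Low-Rank Swish Networks

*Proof of Lemma 5.4.* Let $m$ be the power of two in $(N/4,N/2]$. Then $m\ge r$ and $m\ge\sqrt N$. We first split the program into $O(\mathsf C)$ elementary steps of three types:

1. a gate with coefficients in $[-1,1]$;
2. the amplification $z\leftarrow mz$;
3. a read-out with at most $N/2$ neurons and coefficients at most $\Gamma_0=N^{\mathsf C}$.

For an instruction with coefficient bound $\Gamma$, let $g$ be the least power of $m$ with $g\ge\Gamma^2$.

- For a gate, apply $z\leftarrow(Az+c)/g+(\Gamma V/g)\,\sigma((Wz+b)/\Gamma)$ and amplify by $g$.
- For a shear, divide $z_J$ by $g$ and add the similarly rescaled neurons in batches of $\lfloor N/2\rfloor$. Then divide $z_{J^c}$ by $g$ and amplify by $g$.
- For a read-out, split the neurons into batches.

Steps of types 1 and 2 are $N^2$-Lipschitz and move $0$ by at most $N$. Consequently,
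$$\text{instructions of total cost }\mathsf C\text{ multiply }1+|z|\text{ by at most }N^{O(\mathsf C)}.\tag{3}$$
In particular, $|y|\le Y_0=N^{O(\mathsf C)}$ throughout.

Let $\Lambda\ge\Gamma_0$ be a power of $m$. The $r$ channels of the network will hold
$$(\Lambda\tilde z,\ \Lambda t),\qquad t=1+\tilde y/(\Lambda\Gamma_0),$$
where $(\tilde z,\tilde y)$ approximates $(z,y)$. The last channel both stores the accumulator and supplies large biases. By (1), $2r\le N/2$ neurons reproduce all channels exactly. Each elementary step now takes one layer with parameters in $[-1,1]$:

1. Compute $A(\Lambda\tilde z)+c\,\Lambda t+V\rho(W\Lambda\tilde z+b\,\Lambda t)$.
2. Let $\mathsf H$ consist of $r$ columns of a Hadamard matrix of order $m$. Then $\mathsf H^\top(\rho(\mathsf Hv)-\rho(-\mathsf Hv))=mv$. Divide the last output row by $m$.
3. Add $(v/\Gamma_0)\cdot\rho\big((W/\Lambda)\Lambda\tilde z+(b/\Lambda)\Lambda t\big)$ to the last channel.

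The first layer outputs $(x,0,1)$, using $1=\rho(1)-\rho(-1)$, and $\log_m\Lambda$ amplifications of all channels follow. At the end, one layer computes $t-1$ exactly. A further $O(\log_m(\Lambda\Gamma_0))$ layers multiply it by $\Lambda\Gamma_0$, which gives $\tilde y$.

As long as $|\tilde y|\le Y_0+1$, we have $|t-1|\le(Y_0+1)/\Lambda$. By (1), each simulated step then differs from the exact step at the same state by at most $N^{O(\mathsf C)}/\Lambda$. The exact updates of $z$ are $N^2$-Lipschitz and do not involve $y$. The increments of $y$ are $N^{O(\mathsf C)}$-Lipschitz in $z$. Therefore
$$|\tilde z-z|+|\tilde y-y|\le N^{O(\mathsf C)}/\Lambda,$$
with an exponent independent of $\Lambda$. A choice $\Lambda=N^{O(\mathsf C)}$ makes this at most $N^{-\mathsf C}$. By induction, this also maintains the bound on $\tilde y$. ∎

### A.5. Reversible Look-Up

**Lemma A.4** (Staircases). *Let $J_0<\dots<J_I$ be closed intervals whose gaps lie in $[-\Gamma,\Gamma]$ and have length at least $1/\Gamma$, where $\Gamma\ge1$. Let $g_0,\dots,g_I\in[-\Gamma,\Gamma]$ be monotone. There is a function $g$, equal to $g_i$ on $J_i$, such that $(a,b)\mapsto(a,b+g(a))$ is reversible at cost $O(1+I/(Nr)+\log_N\Gamma)$.*

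*Proof.* Suppose the values increase. Put $\lambda=2\Gamma^2$, $\alpha_i=\lambda\max J_{i-1}$ and $\alpha_i'=\alpha_i+g_i-g_{i-1}$. The function
$$g_0+\sum_{i=1}^I\big[\sigma(\lambda a-\alpha_i)-\sigma(\lambda a-\alpha_i')\big]\tag{4}$$
has the required values. If $r<2d+10$, use it as a single shear.

Otherwise, group the intervals into runs of $e=\lfloor(r-d-1)/2\rfloor\gtrsim r$. A shear with $O(1+I/e)$ neurons writes into the spare registers the data of the run containing $a$. The data are the first value of the run and the numbers $\alpha_i,\alpha_i'$ of its inner gaps, padded with zeros. One gate then evaluates (4) for that run, reading these numbers from the spare registers. The same gate adds the result to $b$ and clears the spare registers.

For every real $a$, the net effect is to add a function of $a$ to $b$. Changing its sign gives the inverse. ∎

*Proof of Lemma 5.5.* Put $P=\lceil L/\ell\rceil$. After affine changes of cost $O(\ell)$ and padding with zeros, the domain of $\tau$ is $\{0,\dots,IP-1\}$ with $I\lesssim NrL$. We may also assume that the input is $(k+u,v)$, with $|u|$, $|v|$ and $|v+\mu\tau(k)|$ at most $\frac14$. Write $k=jI+i$, where $0\le i<I$ and $0\le j<P$.

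Let $D=2N$. For digits $e_1,\dots,e_n\in\{0,\dots,N-1\}$ and $w\in[0,1]$, define the *stack*
$$\langle e_1\cdots e_n;w\rangle=\sum_{t=1}^n2e_tD^{-t}+D^{-n}w\in[0,1].$$
Stacks with different first $n$ digits lie in intervals that are ordered lexicographically and separated by at least $D^{-n}$.

Choose $h=O(\ell)$ with $N^h>\max\{I,Y\}$. Let $[t]$ be the block of $h$ base-$N$ digits of $t$, and set
$$s_i=[i]\,[\tau((P-1)I+i)]\cdots[\tau(I+i)]\,[\tau(i)].$$
This word has $(P+1)h=O(L)$ digits. We build a reversible map $V$ in three stages.

**Loading.** Perform
$$(k+u,\ v)\mapsto(i+u,\ j+v)\mapsto(u,\ iP+j+v)\mapsto(\langle s_i;u+\tfrac12\rangle,\ j+v).$$
Each arrow uses two staircases.

- The first adds $j$ to $b$, reading it from $a$. It then subtracts $Ij$ from $a$, reading $j$ from $b$.
- The second adds $Pi$ to $b$, reading $i$ from $a$. It then subtracts $i$ from $a$, reading it from $b$.
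- The third begins with $a\leftarrow D^{-(P+1)h}(a+\frac12)$. It adds $\langle s_i;0\rangle$ to $a$, reading $i$ from $b$. It then subtracts $Pi$ from $b$, reading $i$ from the first block of $a$.

All these staircases are monotone, since $s_i$ begins with $[i]$. They have $O(NrL)$ steps and $\Gamma=N^{O(L)}$, so the cost is $O(L)$.

**Delaying.** For $t=1,\dots,P-1$, do the following three operations.

1. Add $2\cdot\mathbf 1[j\ge t]$ to $a$, by a staircase in $b$.
2. Apply to $a$ the increasing bijection that is the identity on $(-\infty,2]$ and has slope $D^{-h}$ on $[2,\infty)$.
3. Subtract the same staircase.

Round $t$ prepends a zero block exactly when $j\ge t$. The total cost is $O(P\ell)=O(L)$. Afterwards $[\tau(k)]$ is preceded by $j+1+(P-1-j)=P$ blocks, whatever $j$ is.

**Popping.** Set $b\leftarrow(b+\frac14)/P\in[0,1]$. Let $\operatorname{top}$ be the $N$-step staircase that reads the first digit of a stack. The two updates
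$$b\leftarrow(2\operatorname{top}(a)+b)/D,\qquad a\leftarrow Da-2\operatorname{top}(b)$$
move one digit from $a$ to $b$, reversibly at cost $O(1)$. Repeat them $Ph=O(L)$ times.

Now $V(k+u,v)=(a',\ b_k+\zeta v)$. Here $a'$ is independent of $v$ and begins with $[\tau(k)]$, the number $b_k$ depends only on $k$, and $\zeta=D^{-Ph}/P$. Let $X$ be the staircase that reads the first block of $a$ and adds $\zeta\mu$ times its value to $b$. It has $Y+1\lesssim NL$ steps, so it costs $O(L)$. Then
$$XV(k+u,v)=V(k+u,\ v+\mu\tau(k)),$$
and $V^{-1}XV$ is the required map. ∎

### A.6. Approximating Trigonometric Sums by Read-Outs

**Lemma A.5.** *Fix $j$, and let $\Omega\ge q$. On $[-\Omega,\Omega]$, the cosine is within $O(q^{-j})$ of a sum of $O(q\Omega)$ Swish neurons with coefficients $O(\Omega)$.*

*Proof.* The function $\varphi(t)=\rho(t+1)-2\rho(t)+\rho(t-1)$ is even and Schwartz, with integral $1$. Fix $\xi\in(0,1]$ with $\hat\varphi(\xi)\ne0$. Poisson summation gives
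$$\frac1q\sum_{n\in\mathbb Z}e^{\mathrm i\xi n/q}\varphi(t-n/q)=\sum_{l\in\mathbb Z}\hat\varphi(\xi+2\pi ql)\,e^{\mathrm i(\xi+2\pi ql)t}=\hat\varphi(\xi)e^{\mathrm i\xi t}+O(q^{-j}).$$
For $|t|\le\Omega/\xi$, the terms with $|n|/q>\Omega/\xi+q$ contribute $O(q^{-j})$. Drop them, take real parts and rescale $t$. ∎

*Proof of Lemma 5.6.* The phases $w_j\cdot z+b_j$ are bounded by some $\Omega\asymp q^3S$. Take the exponent in Lemma A.5 so large that the errors from that lemma sum to $O(T^{-a})$. We use $q^{4d+4}\le T^{1/6}$ and $S\lesssim\sqrt K$.

**Case 1: $L\le\sqrt N$ and $r\le\sqrt N$.** Here $q^{4d+4}\le N^{1/4}$ and $S\lesssim N^{3/4}L$. Apply Lemma A.5 to each term. This gives a single read-out with $O(q^{4d+4}S)=O(NL)$ neurons, of cost $O(L)$.

For the other cases, let $\operatorname{tri}(t)=\sigma(1-|2t-1|)$ be the tent map, a combination of three ReLU neurons. Choose $m=O(\log T)$ with $m\ge2$ and $2^m\ge\Omega$. Put $t_j=\frac12+(w_j\cdot z+b_j)/(2^m\pi)\in[0,1]$. On $[0,1]$ we have $\cos(2^i\pi t)=\cos(2^{i-1}\pi\operatorname{tri}(t))$ for $i\ge1$. Hence
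$$\cos(w_j\cdot z+b_j)=\cos\big(\pi\operatorname{tri}^{\circ m}(t_j)\big).$$

**Case 2: $L\le\sqrt N<r$.** Now $N\ge L^2$ is large and $J\lesssim N^{1/4}$, so each $t_j$ can be written into its own spare register. One gate of cost $O(1)$ applies $\lfloor\frac12\log_2N\rfloor$ iterations of the tent map to all of them, using at most $J(\sqrt N+1)\le N/2$ neurons. Since $m=O(\log N)$, $O(1)$ gates suffice. Read out the cosines with $O(Jq^2)=O(N)$ neurons, and clear the spare registers.

**Case 3: $L>\sqrt N$.** Now $L\ge T^{1/3}$, and we treat the terms one at a time. A constant term needs two neurons. For any other term, some coordinate of $w_j$ has modulus at least $1/(qS)$. Replace the corresponding working register by $t_j$. This affine map is reversible at cost $O(\ell)$.

Pair that register with a second working register, and apply $m$ times the Hénon-type map
$$(v_1,v_2)\mapsto(\operatorname{tri}(v_1)+\delta v_2,\ v_1).$$
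Its inverse is $(v_1,v_2)\mapsto(v_2,(v_1-\operatorname{tri}(v_2))/\delta)$. If $\delta\le1/(3qS)$, the first register stays in $[-2,2]$ and ends within $2^m\cdot3qS\delta$ of $\operatorname{tri}^{\circ m}(t_j)$. A choice $\delta=T^{-O(1)}$ makes this error negligible.

Read out the cosine and undo all the maps. The total cost is $O(J(q^2+m\ell))=O(T^{1/6}\log^2T)=O(L)$. ∎

### A.7. Approximating Hölder Functions at Rank above $d$

*Proof of the upper bound in Theorem 4.3.* Replacing $r$ by $\min\{r,\lfloor N/4\rfloor\}$ loses only a constant factor, so we are in the setting of Step 3. Put $a=3\beta/d$. We show that any dictionary sum $F$ can be added to $y$ at cost $O(L)$ and with error $O(T^{-a})$, with all registers restored.

Set the working registers to $z=Mx-s$, so that $|z|\le S/4$.

**Moving the boxes.** Let $\bar p_i\in[-S/2,S/2)$ be the residue of $p_i$ modulo $S$. Define
$$\operatorname{key}(p)=p_1+\sum_{i=2}^dS^{i-1}\bar p_i,\qquad\mathcal B_j=\{p\in\mathbb Z^d:\ |p_2|\le jqS,\ \ |p_i|\le S/2\text{ for }i\ne2\}.$$
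The key is injective on $\{|p|\le S/4\}$, and only these $p$ affect $F$ on the cube. On $\mathcal B_3$ we may therefore assume $\tau(p)=\tau'(\operatorname{key}(p))$, for a table $\tau'$ on the $O(K)$ integers in $[-S^d,S^d]$. In particular, $\tau$ is unchanged by shifts by multiples of $Se_2$ within $\mathcal B_3$.

Apply Lemma 5.5 to the $d-1$ tables $p_i\mapsto\bar p_i+S/2$. They have length $O(qS)\lesssim K$ and values at most $S\lesssim T$. Together with a translation, they give a reversible $U_1$ with
$$U_1(p+u)=(\operatorname{key}(p),p_2,\dots,p_d)+u\qquad(p\in\mathcal B_3,\ u\in Q).$$
One more look-up gives $U_2$, which adds $S\tau'(\operatorname{key}(p))$ to the second register. Then $U_3=U_1^{-1}U_2U_1$ satisfies
$$U_3(p+u)=p+S\tau(p)e_2+u\qquad(p\in\mathcal B_2,\ u\in Q).\tag{5}$$

By (3), $|U_3(z)|\le N^{O(L)}$ whenever $|z|\le S/4$. Let $U_4$ act on each coordinate by the increasing bijection that is the identity on $[-2qS,2qS]$ and has slope $N^{-CL}$ outside. For large $C$, the map $U=U_4U_3$ sends $\{|z|\le S/4\}$ into $\{|z|\le3qS\}$. It is reversible at cost $O(L)$.

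**Reading the dictionary.** Fix a smooth $\chi$, supported in $[-\frac13,\frac13]^d$ and equal to $1$ on $Q$. Let $\Psi_c=\sum_p\psi_c(\cdot-p)$ and
$$G(z)=\sum_{c=0}^{q-1}\chi(z/S-ce_2)\,\Psi_c(z).$$
We claim that $G(U(z))=F(x)$.

If $z\in p+Q$, then (5) gives $U(z)=z+S\tau(p)e_2$. Only the term $c=\tau(p)$ survives, so $G(U(z))=\psi_{\tau(p)}(z-p)$.

Suppose instead that $z$ lies in no box, so that $F(x)=0$. The support of $G$ is covered by the boxes $p'+Q$ with $p'\in\mathcal B_1$. By (5), each of them is the image under $U$ of the box centred at $p'-S\tau(p')e_2\in\mathcal B_2$. Since $U$ is injective, $U(z)$ lies in none of them, and $G(U(z))=0$. This proves the claim.

**Fourier expansion.** Expand $\Psi_c$ with period $1$. Expand $\chi(z/S-ce_2)$ with period $6qS$ on $\{|z|\le3qS\}$. After rescaling the period to $1$, both functions have derivatives of order $i$ of size $O(q^i)$. Truncating at frequency index $q^2$ therefore leaves an error $O(q^{2d-i})$ for every fixed $i>d$.

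Multiply the truncations, sum over $c$ and take real parts. For large $i$, this gives a sum $H$ of the form in Lemma 5.6 with $|G-H|\lesssim T^{-a}$. Now apply $U$, the instructions of Lemma 5.6, and $U^{-1}$, and restore $x$. This adds $F(x)+O(T^{-a})$ to $y$ at cost $O(L)$.

**Assembly.** Run this for the $O(1)$ dictionary sums of Lemma 5.3. Apply Lemma 5.4 with $\mathsf C=O(L)$ and $\mathsf C\ge a\ell$. We obtain a network in $\mathcal N(N,r,CL,1)$ with error
$$O\big((M^d\log q)^{-\beta/d}+T^{-3\beta/d}\big)=O\big((NrL^2\log N)^{-\beta/d}\big).$$
Finally, replace $L$ by $\lfloor L/C\rfloor$, which is allowed for $L\ge L_0$. ∎

*Proof of Corollary 4.4.* The three rows follow by solving the upper bounds for $N$ or $L$. For the last claim we may assume $NL\le\varepsilon^{-d/\beta}$. Then $\log(NL\log(eB))\lesssim\log\frac1\varepsilon$, and Theorem 4.2 gives $N\gtrsim\varepsilon^{-d/\beta}/\log\frac1\varepsilon$. ∎
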